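# False Attractors of the Nonlinear PCA Learning Rule - Projective Planes and a Sixth-Order Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja gave conditions under which separating matrices are locally stable for the nonlinear PCA learning rule. He recommended polynomial activations for super-Gaussian sources and sigmoids for sub-Gaussian ones, and left global stability open. It is shown here that local stability does not imply global stability in either family. The results concern the averaged equation of a square network with whitened, independent, identically distributed symmetric sources.

For the cubic activation, stable non-separating states exist for *every* source distribution with positive kurtosis and finite sixth moment, once that moment and the number of sources exceed absolute constants. For sufficiently large kurtosis, 57 sources are enough. This contrasts with kurtosis maximization over orthogonal matrices, which has no false local maxima. The states are built from finite projective planes. Their stability threshold is determined in terms of the fourth and sixth cumulants, and it is asymptotically exact as the order of the plane grows.

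The construction extends to every increasing odd polynomial of degree at least three, for sufficiently sparse sources. For every smooth sigmoid, a log-concave sub-Gaussian density is constructed for which both separating and completely mixing matrices are stable. Oja's particular example, the hyperbolic tangent with the continuous uniform density, remains open.

## 1 Introduction

The *nonlinear PCA learning rule* [10] trains a layer of neurons with weight matrix $W_k$ by

$$W_{k+1}=W_k+\mu_k[x_k-W_kg(y_k)]g(y_k)^T,\qquad y_k=W_k^Tx_k. \tag{1}$$

The activation function $g$ is odd and acts on each element separately. Karhunen and Joutsensalo [6] showed that (1) results from dropping one term of the stochastic gradient of

$$J(W)=E\{\|x-Wg(W^Tx)\|^2\}. \tag{2}$$

Oja [8, 9] explained why this rule separates whitened mixtures of independent signals. He proved that suitably scaled separating matrices are asymptotically stable under explicit conditions. For $g(y)=y^3$ and identically distributed sources, the condition is positive kurtosis. His stated aim was convergence from arbitrary initial weights, and he pointed out that his theorem is only local. He tested the global behavior numerically, with three sources and a hyperbolic tangent, and all those runs separated.

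For the cubic activation there are good reasons to expect global convergence. Delfosse and Loubaton [4] showed that extracting one source by kurtosis involves no false solutions. For simultaneous extraction of identically distributed super-Gaussian sources, the kurtosis criterion reduces to $\sum_{ij}Z_{ij}^4$ on the orthogonal group. Zhai et al. [12] conjectured that its only local maxima are signed permutations, and Boumal [3] and Jin [5] proved this. False attractors are known for one-unit algorithms with non-polynomial nonlinearities, and the cubic is recommended as the remedy [11].

The rule (1), however, does not keep the weights orthogonal. We show that its nonlinear normalizing term creates stable states in which no source is separated, even for the cubic. To our knowledge these are the first such states found for the cubic rule with independent super-Gaussian sources. They appear already in the following ideal setting, which is used throughout.

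**Assumption 1.** The inputs $x_k$ are independent copies of $x=Bu$, where $B$ is an orthogonal $n\times n$ matrix. The sources $u_1,\dots,u_n$ are independent and have the same symmetric distribution with unit variance. The network has $n$ neurons. If $g$ is a polynomial of degree $s$, then $E\{u_1^{2s}\}<\infty$.

We write $m_r=E\{u_1^r\}$, and denote the kurtosis and the sixth cumulant by

$$\kappa=m_4-3,\qquad \eta=m_6-15\kappa-15 .$$

The main result is Theorem 2. For the cubic activation and $\kappa>0$, a projective plane of large order $q$ gives a stationary point in which every output is dominated by an equal mixture of $q+1$ sources. This point becomes stable at

$$\frac{\eta}{q^2}\sim\Psi\Big(\frac{\kappa}{q}\Big),\qquad \Psi(a)=\frac{24a^2+21a+27}{a+9}. \tag{3}$$

For fixed kurtosis the threshold is $\eta\sim3q^2$. Thus the fourth cumulant decides whether separation is stable, while the sixth cumulant, which is absent from the local condition, can make thorough mixing stable as well.

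Two-valued *orthogonal* matrices derived from projective planes were studied as critical points of entrywise norms by Banica, Nechita and Życzkowski [1, 2]. We use the same combinatorial pattern. Our matrices are not orthogonal, and the linearization of the learning rule is not symmetric, so their stability needs a different analysis.

Section 2 describes the mechanism informally. Section 3 states the theorems for polynomials and for sigmoids, and Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2 A stable state without separation: an example

Let $Z=B^TW$ be the weight matrix in source coordinates. The symbol $\circ$ denotes entrywise products and powers. Suppose that $g(y)=y^s$, and that the sources are so sparse that simultaneous activity can be neglected. After rescaling weights and time, the averaged rule becomes

$$dZ/dt=(I-\theta ZV^T)V,\qquad V=Z^{\circ s}, \tag{4}$$

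where $\theta>0$ fixes the scale. Every solution of $\theta ZV^T=I$ is stationary. Scaled permutation matrices are solutions, but there are others.

A *projective plane of order $q$* has $n_q=q^2+q+1$ points and as many lines. Each line contains $q+1$ points, and each point lies on $q+1$ lines. Two points lie on exactly one line, and two lines meet in exactly one point. Such a plane exists for every prime power $q$. Let $N_{ij}=1$ if point $i$ lies on line $j$, and $N_{ij}=0$ otherwise. A position with $N_{ij}=1$ is a *flag*. We identify points with sources and lines with neurons, and put

$$Z_\tau=N-\tau(\mathbf 1\mathbf 1^T-N), \tag{5}$$

where $\mathbf 1$ is the vector of ones. Counting lines through two points shows that $Z_\tau (Z_\tau^{\circ s})^T$ is a multiple of $I$ exactly when

$$1-q(\tau+\tau^s)+q(q-1)\tau^{s+1}=0. \tag{6}$$

**Example 1.** For $s=3$ and $q=7$ there are 57 sources, and (6) has the root $\tau\approx0.1424$. Each neuron gives weight $1$ to eight sources and weight $-\tau$ to the other 49. The largest correlation between an output and a source is about $1/3$. Theorem 1 will show that this state is asymptotically stable.

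To see why, consider a small change $X$ of the weights. It changes $V$ by $3Z^{\circ2}\circ X$, so only its part on the flags is amplified. The amplified change is fed back through $Z(Z^{\circ2}\circ X)^TV$, which carries position $(k,l)$ to position $(i,j)$ with weight $Z_{il}V_{kj}$. Strong feedback between two flags in different rows and columns would require two points on two common lines. A projective plane has no such configuration. Apart from changes that rescale rows and columns, the feedback therefore falls mostly on the small entries, where it decays.

## 3 Analysis of the false attractors

As in [8], we study the averaged equation of (1):

$$dZ/dt=G(Z)-ZH(Z), \tag{7}$$

$$G(Z)=E\{u\,g(u^TZ)\},\qquad H(Z)=E\{g(Z^Tu)g(u^TZ)\}.$$

A linear operator is called *stable* if all its eigenvalues have negative real parts. An *attractor* is a stationary point of (7) with a stable linearization, so it attracts an open set of initial values. It is *separating* if it is a nonsingular diagonal matrix times a permutation matrix, and *false* otherwise.

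### 3.1 Polynomial activation functions

**Theorem 1.** Let $g$ be an increasing odd polynomial of degree $s\ge3$, and let $q>2s$ be a prime power. Assume one of the following:

(a) $g(y)=y^s$, and $\kappa$ exceeds a constant depending only on $s$ and $q$.

(b) Each source equals $0$ with probability $1-p$ and is otherwise distributed as $v/\sqrt p$. Here $v$ is a fixed symmetric variable with unit variance and finite moment of order $2s$, and $p>0$ is small enough, depending on $g$, $q$ and the law of $v$.

Then:

1. Equation (7) has separating attractors for every $n$.
2. For $n=n_q$ it has an attractor $\gamma Z_\tau$ with $\gamma>0$ and $0<\tau<1/q$. In this dimension the cost (2) also has a non-separating strict local minimum.
3. Equation (7) has false attractors for every $n\ge n_q$.

For the cubic this applies to all $n\ge57$. The statement about (2) shows that restoring the omitted gradient term does not remove the problem.

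The next theorem requires neither sparsity nor large kurtosis. Its constant $q_0$ does not depend on the source distribution.

**Theorem 2.** Let $g(y)=y^3$ and $0<\delta<1$. There is a number $q_0(\delta)$ with the following property. Let $q\ge q_0(\delta)$ be a prime power, let $n=n_q$, and assume

$$a:=\kappa/q>0,\qquad b:=\eta/q^2\ge\delta\,\Psi(a).$$

Then (7) has a stationary point $\gamma Z_\tau$, with $\gamma>0$ and $|q\tau-1|\le\delta$, such that:

1. If $b\ge(1+\delta)\Psi(a)$, it is an attractor.
2. If $b\le(1-\delta)\Psi(a)$, its linearization has a positive eigenvalue.

**Corollary 1.** There is an absolute constant $q_1$ with the following property. Let $g(y)=y^3$ and $\kappa>0$, and let $q$ be a prime power with

$$q_1\le q\le\sqrt{m_6}/20 .$$

Then (7) has both separating and false attractors for every $n\ge n_q$. For $n=n_q$ it has an attractor at which all correlations between outputs and sources are smaller than $q^{-1/2}$ in absolute value.

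The proofs are in the Appendix. Taking $q$ to be the largest admissible power of two gives correlations below $7m_6^{-1/4}$. Heavier tails thus permit stable states that are farther from separation.

*Note 1.* The false attractors are numerous. The proofs allow the $n$ sources to be divided in any way into $r=\lfloor n/n_q\rfloor$ groups of size $n_q$ and a remainder, with a plane placed on each group. For fixed $q$, and ignoring the order and signs of the outputs, this gives at least

$$\frac{n!}{(n_q!)^{r+1}\,r!}=n^{(1-1/n_q)n}e^{-O(n)}$$

different attractors.

*Note 2.* Comparing values of the cost (2) need not expose a false attractor. At a stationary point, $J=n-\operatorname{tr}(Z^TG)$. For the states of Theorem 2, formulas (12) and (15) below give

$$1-\frac Jn=\frac{(3+a)^2}{15+15a+b}\,\big(1+O(1/q)\big).$$

The largest value over all scaled separating matrices is $\max_\alpha(2\alpha^4m_4-\alpha^8m_6)=m_4^2/m_6$. If $\kappa>0$ is fixed, $\eta=4q^2$ and $q\to\infty$, the false attractor explains the fraction $9/19$ of the variance in the limit. The fraction explained by separating matrices tends to zero.

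*Note 3.* For polynomial $g$, the right side of (7) depends continuously on finitely many input moments. The attractors therefore survive small departures from Assumption 1, such as slightly unequal, skewed or dependent sources.

They also trap the on-line rule, by a standard argument. Assume $m_{4s}<\infty$, $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$. Near an attractor, a quadratic Lyapunov function $\mathcal V$ of the linearization satisfies

$$E\{\mathcal V_{k+1}\mid W_k\}\le(1-c\mu_k)\mathcal V_k+C\mu_k^2 .$$

Hence $\mathcal V_k+c\sum_{j<k}\mu_j\mathcal V_j+C\sum_{j\ge k}\mu_j^2$, stopped on leaving the neighborhood, is a nonnegative supermartingale. The probability of leaving is $O(\mathcal V_0+\sum\mu_k^2)$. On the complementary event, $\mathcal V_k\to0$ almost surely.

### 3.2 Sigmoidal activation functions

By a *smooth sigmoid* we mean an odd $C^2$ function $g$ such that $g$, $g'$ and $g''$ are bounded, $g'>0$, and $g$ is concave on $[0,\infty)$. This includes $\tanh(\beta y)$ for every $\beta>0$. A *Hadamard matrix* is a square matrix with entries $\pm1$ and orthogonal columns. One exists in every order that is a power of two.

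**Theorem 3.** Let $g$ be a smooth sigmoid, and let $\nu\ge2$ be the order of a Hadamard matrix. There is a smooth, symmetric, log-concave source density with unit variance and negative kurtosis, depending on $g$ and $\nu$, such that:

1. Equation (7) has separating attractors for every $n$.
2. For $n=\nu$, a positive multiple of every Hadamard matrix of order $\nu$ is an attractor.
3. Equation (7) has false attractors for every $n\ge\nu$.

The proof is in the Appendix. At the attractors in statement 2, every output contains all the sources with equal power.

**Example 2.** False attractors also occur for equalized digital signals with a steep sigmoid. The mechanism is familiar from decision-directed equalizers [7]. Let the sources be uniform on an even number of equally spaced levels, for instance 256, and put

$$K=\begin{pmatrix}0&1&1&1\\1&0&1&-1\\1&-1&0&1\\1&1&-1&0\end{pmatrix}.$$

The levels are odd multiples of a common unit, so no element of $K^Tu$ can vanish. After relabeling and sign changes, any two elements have the form $u_1+u_2+u_3$ and $u_1-u_2+u_4$. The symmetry $(u_1,u_2,u_4)\mapsto(u_2,u_1,-u_4)$ shows that their signs are uncorrelated.

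Let $\alpha=E|u_1+u_2+u_3|/3$ and $g(y)=\tanh(\beta y)$. As $\beta\to\infty$, the right side of (7) converges to $\alpha K-Z$, together with its derivatives, in a neighborhood of $\alpha K$. So there is a false attractor near $\alpha K$ for all large $\beta$. The same argument gives a separating attractor near $E|u_1|\,I$.

## 4 Conclusions

Matching the activation function to the sign of the kurtosis does not guarantee global convergence of the nonlinear PCA rule, even when separation is locally stable. There are counterexamples for every increasing odd polynomial of degree at least three and for every smooth sigmoid.

For the cubic, no special source density is needed. Positive kurtosis and a large finite sixth moment suffice in all large dimensions. The corresponding criterion on the orthogonal group has no false maxima, so the failure comes from the normalizing term of the learning rule.

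The results have three limits. The threshold (3) concerns the states built from projective planes, and does not assert global convergence below it. The false basins have positive measure, but their size is not estimated. Finally, the hyperbolic tangent with the continuous uniform density is covered by neither Theorem 3 nor Example 2.

## 5 Appendix

We use the Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$ for both vectors and matrices.

**Subspaces associated with a plane.** Let $n=n_q$ and put

$$e=\mathbf 1/\sqrt n,\qquad \Pi=ee^T,\qquad R=(N-(q+1)\Pi)/\sqrt q .$$

Since $N^TN=NN^T=qI+n\Pi$, we have $R^TR=RR^T=I-\Pi$ and $Re=R^Te=0$. Let $\mathcal T$ be the space of matrices with one value $x_1$ on the flags and one value $x_0$ elsewhere. Such a matrix equals

$$(x_1-x_0)\sqrt q\,R+\big((q+1)x_1+q^2x_0\big)\Pi. \tag{8}$$

The sources are identically distributed, and all pairs of lines have the same intersection pattern. So for $Z\in\mathcal T$, the matrix $G(Z)$ lies in $\mathcal T$ and $H(Z)$ is a combination of $I$ and $\Pi$. Thus $\mathcal T$ is invariant under (7).

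For a unit vector $f\perp e$, put $l=R^Tf$ and

$$\mathcal E_f=\{\operatorname{diag}(f)A+A'\operatorname{diag}(l):A,A'\in\mathcal T\}
=\operatorname{span}\{\operatorname{diag}(f)R,\ R\operatorname{diag}(l),\ fe^T,\ el^T\}.$$

Let $\mathcal X$ consist of the matrices $X$ for which all row and column sums of both $X$ and $N\circ X$ vanish. Then $\mathcal X^\perp=\mathcal T+\sum_f\mathcal E_f$. An operator preserving $\mathcal X$, $\mathcal T$ and every $\mathcal E_f$ is therefore stable if and only if all these restrictions are stable. Entrywise multiplication by an element of $\mathcal T$ preserves each of these spaces.

Define $PX=N\circ X$ and $TX=RX^TR$.

**Lemma 1.** The operators $P$ and $T$ preserve $\mathcal X$. Let $A_0,A_1,D_0,D_1>0$, and consider on $\mathcal X$ the operator

$$L=A_1P-A_0(I-P)-(I+T)\big(D_1P+D_0(I-P)\big). \tag{9}$$

Put

$$\mathcal D=A_0D_1(1-1/q)-A_1D_0(1+1/q)-A_0A_1 .$$

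If $\mathcal D>0$, then $L$ is stable. If $\mathcal D<0$, then $L$ has a positive eigenvalue.

*Proof.* For $X\in\mathcal X$ we have $TX=NX^TN/q$, whose row and column sums vanish. Moreover $N^T(TX)=X^TN$ and $(TX)N^T=NX^T$ have zero diagonals. Hence $TX\in\mathcal X$, and $T$ is an orthogonal involution there.

The space $P\mathcal X$ is nonzero, since its dimension is at least $n(q+1)-2n$. Let $X\in P\mathcal X$, and let $(i,j)$ be a flag. In

$$(NX^TN)_{ij}=\sum_{k,l}N_{il}X_{kl}N_{kj},$$

a nonzero term has both points $i,k$ on both lines $j,l$. This forces $k=i$ or $l=j$. The sum is therefore a row sum plus a column sum minus $X_{ij}$. Thus $PTX=-X/q$.

For a unit $X\in P\mathcal X$, write $TX=-X/q+rX'$, where $r^2=1-q^{-2}$ and $PX'=0$. On the span of $X$ and $X'$,

$$T=\begin{pmatrix}-1/q&r\\ r&1/q\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

There $L$ has determinant $\mathcal D$ and trace $A_1-A_0-D_1(1-1/q)-D_0(1+1/q)$. If $\mathcal D>0$, then $D_1(1-1/q)>A_1$, so the trace is negative. If $\mathcal D<0$, there is a positive eigenvalue.

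On the orthogonal complement of $P\mathcal X+TP\mathcal X$ in $\mathcal X$ we have $P=0$. The only possible eigenvalues there are $-A_0$ and $-A_0-2D_0$. ∎

Call an attractor *regular* if $C=E\{g'(y_j)\}\ge0$ is the same for all outputs $y_j$, the matrix $H$ commutes with $Z^TZ$, and $H-CI$ is positive definite. The next lemma extends Oja's $2\times2$ calculation [8] from scalars to blocks.

**Lemma 2.** A block diagonal matrix whose blocks are regular attractors of smaller networks is an attractor.

*Proof.* By independence and symmetry, $G$ and $H$ are block diagonal, so the matrix is stationary. For the same reason, the linearization acts separately on each diagonal block and on each pair of opposite off-diagonal blocks. For perturbations $X,X'$ in positions $(1,2),(2,1)$ it is

$$dX/dt=X(C_2I-H_2)-Z_1S,\qquad dX'/dt=X'(C_1I-H_1)-Z_2S^T,$$

where $S=C_2H_1Z_1^TX+C_1X'^TZ_2H_2$.

Choose singular vectors of each $Z_i$ that also diagonalize $H_i$. Let $z_i$ and $h_i$ denote corresponding singular values and eigenvalues. The system splits into $2\times2$ systems with matrices

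$$-\begin{pmatrix}h_2-C_2+C_2z_1^2h_1&C_1z_1z_2h_2\\ C_2z_1z_2h_1&h_1-C_1+C_1z_2^2h_2\end{pmatrix}.$$

Since $h_i>C_i\ge0$, each has negative trace and positive determinant. ∎

**Proof of Theorem 1.**

*Step 1: the limiting equation.* The left side of (6) equals $1$ at $\tau=0$ and $-q^{-s}$ at $\tau=1/q$. Fix a root in between. Write

$$Z=Z_\tau=\sigma_1R+w_1\Pi,\qquad V=Z^{\circ s}=\sigma_2R+w_2\Pi,$$

and choose $\theta$ so that $\theta ZV^T=I$. By (8),

$$\sigma_1=(1+\tau)\sqrt q,\quad \sigma_2=(1+\tau^s)\sqrt q,\quad w_2>q,\quad 0<w_1=\sigma_1\sigma_2/w_2<2 .$$

Also $\theta V^TV=\lambda(I+\omega\mathbf 1\mathbf 1^T)$, where, since $q\ge7$,

$$\lambda=\sigma_2/\sigma_1\in(7/8,1),\qquad \rho=w_2^2/\sigma_2^2>1,\qquad\omega=(\rho-1)/n .$$

With $U=Z^{\circ(s-1)}$, the linearization of (4) at $Z$ is

$$LX=-\lambda\big[X+s\theta Z(U\circ X)^TZ\big](I+\omega\mathbf 1\mathbf 1^T). \tag{10}$$

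On $\mathcal X$ this has the form (9), with

$$A_1=s-\lambda,\quad A_0=\lambda-s\tau^{s-1},\quad D_1=s,\quad D_0=s\tau^{s-1}.$$

These numbers are positive, and $q>2s$ gives

$$\mathcal D=\lambda^2-\frac{\lambda s}{q}(1-\tau^{s-1})-s^2\tau^{s-1}>\frac78\cdot\frac38-\frac14>0 .$$

For $\mathcal E_f$, write $U=c_1V+c_2\mathbf 1\mathbf 1^T$, where

$$c_2=1-c_1=\frac{\tau^{s-1}+\tau^s}{1+\tau^s}<\frac2{q^2}.$$

Put $\zeta=sc_2w_1/\sigma_2$ and $\mu=sc_1\omega\sigma_1$. Then $\zeta<2q^{-3/2}<1/9$ and $\mu<\rho$. On the generators

$$F_1=\operatorname{diag}(f)Z,\quad F_2=Z\operatorname{diag}(l),\quad F_3=f\mathbf 1^T,\quad F_4=\mathbf 1l^T,$$

the operator $-L/\lambda$ acts by

$$\begin{aligned}
F_1&\mapsto(1+s)(F_1+\omega w_1F_3),\\
F_2&\mapsto(1+s)(F_2+\omega\sigma_1F_3),\\
F_3&\mapsto sc_1F_1+(\rho+sc_1\omega w_1)F_3+\zeta F_4,\\
F_4&\mapsto sc_1F_2+(\mu+\zeta\rho)F_3+F_4 .
\end{aligned}$$

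Give the generators the weights $\omega w_1+\epsilon$, $\omega\sigma_1+\epsilon$, $1$ and $3\rho$, with $\epsilon>0$ small. In each line, the weighted diagonal coefficient exceeds the sum of the other weighted coefficients. By Gershgorin's theorem, $L$ is stable on $\mathcal E_f$.

On $\mathcal T$, in the basis $Z,\mathbf 1\mathbf 1^T$, the matrix of $-L/\lambda$ is

$$\begin{pmatrix}1&0\\ \omega w_1&\rho\end{pmatrix}\begin{pmatrix}1+s&sc_1\\0&1+sc_2\theta w_1^2\end{pmatrix}.$$

Its trace and determinant are positive. Hence $Z_\tau$ is an attractor of (4). In dimension one, $\theta^{-1/(s+1)}$ is an attractor of (4).

*Step 2: passage to (7).* Let $c>0$ be the leading coefficient of $g$, and define $\gamma$ by $c\gamma^{s+1}m_{2s}=\theta m_{s+1}$. We claim that, as $\kappa\to\infty$ in case (a) or $p\to0$ in case (b),

$$\frac{G(\gamma Z)}{c\gamma^sm_{s+1}}\to V,\qquad
\frac{H(\gamma Z)}{c\gamma^{s-1}m_{s+1}}\to\theta V^TV,\qquad
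\frac{E\{g'(\gamma Z^Tu)\}}{c\gamma^{s-1}m_{s+1}}\to0. \tag{11}$$

Here $Z$ is variable, and the convergence is that of polynomial coefficients.

By log-convexity of moments, a monomial of even degree $r\ge4$ that involves at least two sources has expectation at most $m_r^{(r-4)/(r-2)}$. The same bound holds for $m_{r-2}$. It is $o(m_r)$, uniformly as $m_4\to\infty$. This proves (11) for the leading term of $g$, and so proves it in case (a).

In case (b), $m_r=p^{1-r/2}E\{v^r\}$ for even $r\ge2$. Thus $(\gamma/\sqrt p)^{s+1}$ is a constant times $1/p$. Each lower-degree term in (11) is bounded by a constant times a positive power of $\sqrt p/\gamma$, and so tends to zero.

By (11), the rescaled right side of (7) converges in $C^1$ on compact sets to that of (4). The implicit function theorem in $\mathcal T$ gives a stationary point near $Z_\tau$, and continuity of eigenvalues makes it an attractor. It is regular by (11). The same holds in dimension one. Lemma 2 now gives statements 1 and 3.

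Finally, $J=n-2\operatorname{tr}(Z^TG)+\operatorname{tr}(ZHZ^T)$. By (11), at the weights $\gamma Z$,

$$\frac{J-n}{c\gamma^{s+1}m_{s+1}}\to\frac{|I-\theta ZV^T|^2-n}{\theta}.$$

The map $Z\mapsto I-\theta ZV^T$ vanishes at $Z_\tau$, and its derivative there is invertible because $L$ is. So the limit has a nondegenerate minimum at $Z_\tau$, which persists. ∎

**Proof of Theorem 2.** Put

$$M_4=3+a,\qquad M_6=15+15a+b,\qquad\varepsilon=q^{-1/2}.$$

Since $\Psi(a)\ge2(1+a)$, we have $b/M_6\ge c$ for some $c=c(\delta)\in(0,1)$. All constants in $O(\cdot)$ depend only on $\delta$, and $q$ is taken large.

*Step 1: the equation.* Write $Z=\gamma Y$ and $\theta=\gamma^4$. Let $Q=Y^TY$, let $\Delta$ be its diagonal part, and put $U=qY^{\circ2}$ and $V=qY^{\circ3}$. After rescaling time, (7) becomes $dY/dt=G-\theta YH$. Expansion of moments in cumulants gives

$$G=3Y\Delta+aV, \tag{12}$$

$$H=9\Delta Q\Delta+6Q^{\circ3}+3a(\Delta Y^TV+V^TY\Delta)+\frac{9a}q\,Q\circ(U^TU)+bV^TV. \tag{13}$$

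*Step 2: the stationary point.* Take $Y=R+w\Pi$ with $0\le w\le2\varepsilon/c$. Its entries are $\varepsilon(1+O(1/q))$ on the flags and $-\varepsilon^3(1+O(1/q))$ elsewhere. So $Y$ is a positive multiple of $Z_\tau$ with $q\tau=1+O(1/q)$. We have the following estimates.

- $Q=I-(1-w^2)\Pi$. Its diagonal entries equal $d=1+O(q^{-2})$, and its other entries are $O(q^{-2})$.
- $U$ equals $1+O(1/q)$ on the flags and $O(q^{-2})$ elsewhere. Its operator norm is $O(q)$. The entries of $U^TU$ are $q+O(1)$ on the diagonal and $O(1)$ elsewhere.
- $V=\sigma R+v\Pi$, with $\sigma=1+O(1/q)$ and $v=\sqrt q\,(1+O(1/q))$. In particular, $Y^TV=\sigma(I-\Pi)+wv\Pi$ has operator norm $O(1)$.

It follows that $H=h(I-\Pi)+h_0\Pi$, with $h=M_6(1+O(1/q))$ and $h_0=bq+O(M_6)$. The stationarity equations are

$$\theta h=3d+a\sigma,\qquad(\theta h_0-3d)w=av. \tag{14}$$

The first defines $\theta$ as a continuous function of $w$, and

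$$\theta=\frac{M_4}{M_6}\big(1+O(1/q)\big),\qquad
\rho:=\theta(h_0-h)=\frac{M_4bq}{M_6}\big(1+O(1/q)\big)\ge\frac{cM_4q}2. \tag{15}$$

The second equation reads $(a\sigma+\rho)w=av$. Its left side is smaller than its right side at $w=0$, and larger at $w=2\varepsilon/c$. Fix a solution $w>0$.

*Step 3: the linearization.* A dot denotes the derivative in the direction $X$. Write $\{A,X\}=A^TX+X^TA$, so that

$$\dot Q=\{Y,X\},\qquad\dot V=3U\circ X,\qquad\dot U=2qY\circ X .$$

By (14), the linearization is

$$LX=-a\sigma X+3aU\circ X-\rho X\Pi-YS,\qquad S=\theta\dot H-3\dot\Delta. \tag{16}$$

The matrix $S$ is symmetric. The five terms of (13) give

$$\begin{aligned}
\dot H={}&9d(\dot\Delta Q+Q\dot\Delta+d\dot Q)\;+\;18Q^{\circ2}\circ\dot Q\\
&+3a\big(\dot\Delta Y^TV+V^TY\dot\Delta+d\{V,X\}+d\{Y,\dot V\}\big)\\
&+\frac{9a}q\big(\dot Q\circ(U^TU)+Q\circ\{U,\dot U\}\big)\;+\;b\{V,\dot V\}.
\end{aligned} \tag{17}$$

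Let $\operatorname{Diag}$ denote the diagonal part of a matrix. By Step 2, the second and fourth terms of (17) are

$$18\dot\Delta+O(1/q)|X|\qquad\text{and}\qquad 9a\dot\Delta+36a\operatorname{Diag}(V^TX)+O(a/q)|X|. \tag{18}$$

The columns of $V$ have bounded norms. Thus the only large contribution to (17) comes from the part $v\Pi$ of $V$:

$$\dot H=3v\{\Pi,\ adX+bU\circ X\}+O(M_6)|X|. \tag{19}$$

*Step 4: the space $\mathcal X$.* Let $X\in\mathcal X$. Then $\dot\Delta=0$, $X\Pi=0$ and $\{\Pi,X\}=0$. The matrix $\{R,X\}$ has zero diagonal, and $Y\{R,X\}=(I+T)X$. The matrices $\dot U$ and $\dot V$ also lie in $\mathcal X$. Hence (16) has exactly the form (9), with

$$A_1=2a(1+O(1/q)),\qquad A_0=a(1+O(1/q)),$$

$$D_1=\theta(9+12a+3b)+O(M_4/q),\qquad D_0=\theta(9+3a)+O(M_4/q).$$

Both $D_0$ and $D_1$ are positive. Indeed, the fourth term of (17) contributes $O(\theta a/q)$ to them, the other terms contribute nonnegatively, and those contributions include $\theta(9d^2+3ad\sigma)$. By (15),

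$$\frac{\mathcal D}a=\frac{M_4}{M_6}(3b+6a-9)-2a+O(M_4/q)
=\frac{(a+9)(b-\Psi(a))}{M_6}+O(M_4/q). \tag{20}$$

In both cases of the theorem, $|b-\Psi(a)|\ge\delta b/2$. The main term of (20) then has absolute value at least $c\delta M_4/2$, and determines the sign. Lemma 1 proves statement 2, and gives stability on $\mathcal X$ in case 1. From now on assume $b\ge(1+\delta)\Psi(a)$.

*Step 5: the space $\mathcal T$.* By homogeneity, $LY=3G-7\theta YH=-4G$. Together with (16) and (19), this gives

$$LY=-4M_4(1+O(1/q))\,Y+O(M_4\sqrt q)\,\Pi,$$

$$L\Pi=O(M_4)\,Y+\big(-\rho+O(M_4\sqrt q)\big)\Pi .$$

By (15), the trace is negative and the determinant is positive.

*Step 6: the spaces $\mathcal E_f$.* We first check invariance. Let

$$\mathcal G_f=\operatorname{span}\{R^T\operatorname{diag}(f)R,\ \operatorname{diag}(l),\ le^T,\ el^T\}.$$

Multiplying the generators by $R^T$, $R$ and $\Pi$ shows that $A^T\mathcal E_f\subset\mathcal G_f$ and $A\mathcal G_f\subset\mathcal E_f$ for $A\in\mathcal T$, and that $\mathcal E_f\Pi\subset\mathcal E_f$. The space $\mathcal G_f$ is closed under transposition and multiplication by $\Pi$. It is also closed under taking diagonal parts, because $(R^{\circ2})^Tf$ is a multiple of $l$. Therefore (16) and (17) preserve $\mathcal E_f$.

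Use the basis

$$E_1=(I-\Pi)\operatorname{diag}(f)R,\quad E_2=R\operatorname{diag}(l)(I-\Pi),\quad E_3=fe^T,\quad E_4=el^T .$$

It is orthonormal up to errors $O(\varepsilon)$, and each of $E_3,E_4$ is exactly orthogonal to the other three elements. Also $TE_1=E_1$ and $TE_2=E_2$. Write $X=\sum x_iE_i$ and $X_c=x_1E_1+x_2E_2$. The entry estimates of Step 2 and formula (8) give

$$U\circ X=X_c+O(\varepsilon)|X|, \tag{21}$$

$$\operatorname{Diag}(Y^TX),\ \operatorname{Diag}(V^TX)=x_2\operatorname{diag}(l)+O(\varepsilon)|X|. \tag{22}$$

In particular, $|U\circ E_3|$ and $|U\circ E_4|$ are $O(\varepsilon)$, and $\dot\Delta=2x_2\operatorname{diag}(l)+O(\varepsilon)|X|$.

To find the first two coordinates of $LX$, multiply (16) on both sides by $I-\Pi$. For any matrix $X'$ and scalars $\sigma',v'$,

$$R\{\sigma'R+v'\Pi,X'\}(I-\Pi)=\sigma'(I+T)\big[(I-\Pi)X'(I-\Pi)\big].$$

Using this identity with (18), (21) and (22), the five terms of (17) contribute to $R\dot H(I-\Pi)$ as follows. The total error is $O(\varepsilon M_6)|X|$.

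| Term of (17) | 1 | 2 | 3 | 4 | 5 | Sum |
|---|---|---|---|---|---|---|
| Coefficient of $x_1E_1$ | $18$ | $0$ | $24a$ | $0$ | $6b$ | $2(9+12a+3b)$ |
| Coefficient of $x_2E_2$ | $54$ | $36$ | $36a$ | $54a$ | $6b$ | $6M_6$ |

The equation $dX/dt=LX$ therefore gives

$$\frac{dx_1}{dt}=-k_1M_4x_1+O(\varepsilon M_4)|X|,\qquad
\frac{dx_2}{dt}=-4M_4x_2+O(\varepsilon M_4)|X|, \tag{23}$$

where $k_1=2(9+12a+3b)/M_6-2a/M_4$. The main term in (20) is positive, so $2a/M_4<(9+12a+3b)/M_6$. Hence $k_1\ge3/5$.

In place of $x_4$, use the coordinate $\xi=x_4-wx_3$. By (19) and (21),

$$\langle E_3,YS\rangle=l^TSe=3\theta avx_4+O(M_4)|X| .$$

Since $\theta avw=O(M_4)$, we obtain

$$\frac{dx_3}{dt}=-\rho x_3-3\theta av\,\xi+O(M_4)|X|. \tag{24}$$

Symmetry of $S$ gives the exact cancellation

$$\langle E_4-wE_3,YS\rangle=w\,e^TSl-w\,l^TSe=0 .$$

With $(a\sigma+\rho)w=av$ and (21), it follows that

$$\frac{d\xi}{dt}=a\big(-\xi+vx_3+O(\varepsilon)|X|\big). \tag{25}$$

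The error in (25) carries the factor $a$. This makes the argument uniform for arbitrarily small positive kurtosis.

Put $\Lambda=(3\theta a+cM_4/4)^{-1}$, so that $1\le\Lambda M_4\le4/c$, and define

$$\mathcal V=\frac{x_1^2+x_2^2}{M_4}+\Lambda x_3^2+\frac{\xi^2}a .$$

Let $\chi=1-3\theta a\Lambda=c\Lambda M_4/4\in(0,1)$. Equations (23)–(25) give

$$\frac12\frac{d\mathcal V}{dt}\le-\frac35x_1^2-4x_2^2-\xi^2-\Lambda\rho x_3^2+\chi v\xi x_3+O(1)|x_3||X|+O(\varepsilon)|X|^2 .$$

By (15) and $v^2\le2q$,

$$|\chi v\xi x_3|\le\tfrac12\xi^2+\chi qx_3^2\le\tfrac12\xi^2+\tfrac12\Lambda\rho x_3^2 .$$

Moreover $\Lambda\rho/2\ge cq/4$, while $O(1)|x_3||X|\le(cq/8)x_3^2+O(1/q)|X|^2$. So $d\mathcal V/dt$ is negative definite for large $q$, and $L$ is stable on $\mathcal E_f$. This proves statement 1. ∎

**Proof of Corollary 1.** Put $M=\sqrt{m_6}/q\ge20$. Since $m_4\le\sqrt{m_6}$, we have $a\le M$ and $b\ge M^2-15M/q$. The function $\Psi$ is increasing and $\Psi(M)/M^2$ is decreasing, so

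$$\Psi(a)\le\Psi(M)\le0.87M^2 .$$

Thus $b\ge1.1\,\Psi(a)$ when $q\ge18$. Apply Theorem 2 with $\delta=0.1$ and $q_1=\max\{18,q_0(0.1)\}$. The largest correlation between an output and a source is $(q+1+q^2\tau^2)^{-1/2}$.

This attractor is regular. By (14), the eigenvalues of $H-CI$ in the original scale are $\gamma^2a\sigma$ and $\gamma^2av/w$, which are positive. In dimension one, (7) is $dz/dt=m_4z^3-m_6z^7$. It has the attractor $\alpha=(m_4/m_6)^{1/4}$, at which $H-C=\alpha^2\kappa>0$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** Let $\varphi$ be the standard Gaussian density. We use the source density $\varphi(1+\epsilon h)$, where $h$ is smooth, even and compactly supported. For small $\epsilon$ it is positive and log-concave. The conditions on $h$ chosen below give it unit mass and variance.

*Step 1: the stationary points.* Let $K$ be a Hadamard matrix of order $\nu$, divided by $\sqrt\nu$, and put $z=\nu^{-1/2}\sum_{i\le\nu}u_i$. Any two elements of $K^Tu$ have the form $p+p'$ and $p-p'$, with $p,p'$ independent and identically distributed. Exchanging $p$ and $p'$ shows that $H(\alpha K)$ is diagonal. Hence $\alpha K$ is stationary when

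$$E\{zg(\alpha z)\}-\alpha E\{g^2(\alpha z)\}=0. \tag{26}$$

The same equation with $z=u_1$ describes the stationary points in dimension one.

For $\epsilon=0$, the left side of (26) is positive for small $\alpha>0$ and negative for large $\alpha$. Fix a root $\alpha_0>0$. The derivative there is

$$A=E\{z^2g'\}-E\{g^2\}-2\alpha_0E\{zgg'\},$$

with $g$ and $g'$ evaluated at $\alpha_0z$. Concavity gives $E\{z^2g'\}\le E\{zg\}/\alpha_0=E\{g^2\}$, so $A<0$. Both versions of (26) therefore have roots $\alpha(\epsilon)$ near $\alpha_0$, differentiable in $\epsilon$. In dimension one this root is an attractor.

*Step 2: the stability condition.* Put

$$\bar H=E\{g^2(\alpha z)\},\qquad C=E\{g'(\alpha z)\},\qquad C_*=E\{g'(\alpha z)(u_1-u_2)^2/2\}.$$

Let $K_j$ be column $j$ of $K$. By exchangeability, $E\{g'(y_j)uu^T\}$ equals $C_*I$ plus a multiple of $K_jK_j^T$. The linearization at $\alpha K$ thus has the form

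$$LX=(C_*-\bar H)X-KS(X),\qquad S(X)=S(X)^T .$$

The subspace $\{KS:S=S^T\}$ is invariant, and on the quotient by it $L$ is the scalar $C_*-\bar H$.

At $\epsilon=0$, equation (7) is invariant under rotations of the sources. The restriction to this subspace is then equivalent to the linearization at $\alpha_0I$ on symmetric matrices. Its eigenvalue on diagonal matrices is $A$. On symmetric matrices with zero diagonal it is $-2\alpha_0CE\{zg(\alpha_0z)\}$, because $C=\bar H$ for Gaussian inputs. Both eigenvalues are negative. For small $\epsilon$, therefore, $\alpha K$ is a regular attractor provided that $\bar H>C_*$ and $\bar H>C$.

*Step 3: choice of the density.* Three quantities must be made positive: $\bar H-C$ in dimension one, and $\bar H-C$ and $\bar H-C_*$ at $\alpha K$. Using (26), replace $\bar H$ by $E\{zg(\alpha z)\}/\alpha$. Gaussian integration by parts shows that all three expressions then vanish at $\epsilon=0$, for every $\alpha$. They consequently equal

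$$\epsilon\,\ell_i(h)/\alpha_0+o(\epsilon),\qquad i=1,2,3,$$

where the $\ell_i$ are continuous linear functionals on $L^2(\varphi)$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Put $r=\nu^{-1/2}$ and $c_j=\int g(\alpha_0z)\mathrm{He}_j(z)\varphi(z)\,dz$. For Gaussian sources and $j\ge2$,

$$E\{[zg(\alpha_0z)-\alpha_0g'(\alpha_0z)]\mathrm{He}_j(z)\}=jc_{j-1},\qquad
E\{\mathrm{He}_j(u_i)\mid z\}=r^j\mathrm{He}_j(z),$$

$$\sum_iE\{\mathrm{He}_j(u_i)[(u_1-u_2)^2/2-1]\mid z\}=j(j-1)r^{j-2}\mathrm{He}_{j-2}(z).$$

Also $\alpha_0E\{g'(\alpha_0z)\mathrm{He}_{j-2}(z)\}=c_{j-1}$. Hence, for even $j\ge2$,

$$(\ell_1,\ell_2,\ell_3)(\mathrm{He}_j)=jc_{j-1}\big(1,\ r^{j-2},\ -(j-2)r^{j-2}\big).$$

Since $g$ is odd and is not a polynomial, $c_{j-1}\ne0$ for infinitely many even $j$. The three sequences in parentheses are linearly independent on every infinite set of positive integers. It follows that the six functionals

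$$\ell_1,\quad\ell_2,\quad\ell_3,\qquad h\mapsto\int h\,\mathrm{He}_j\,\varphi\quad(j=0,2,4)$$

are linearly independent on the even functions in $L^2(\varphi)$. They remain independent on the dense subspace of smooth, even, compactly supported functions.

We can therefore choose $h$ so that their values are $1,1,1,0,0,-1$. For small $\epsilon>0$, the density has unit mass, unit variance and kurtosis $-\epsilon$, and the three required quantities are positive. None of these choices depends on $K$. This proves statement 2, and Lemma 2 gives statements 1 and 3. ∎
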